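# Matching Regret Bounds for Decoupled-Tsallis-INF and the Choice of Its Power

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Decoupled-Tsallis-INF, the best-of-both-worlds algorithm of Rouyer and Seldin (2020) for $K$-armed bandits with decoupled exploration and exploitation. Suppose that the best arm is unique, the gaps are $\Delta_1\le\Delta_2\le\cdots$, and the Tsallis power $\alpha>1/2$ is bounded away from $1$. We show that the worst-case total regret in the stochastically constrained adversarial regime is of order $\frac1{2\alpha-1}\sum_k (K/k)^{2\alpha-1}/\Delta_k$. Up to a factor $(1+\ln K)^{2\alpha-1}$, this is the order of the regret in every such environment.

The recommended power $2/3$ therefore misses the conjectured rate $\sum_k1/\Delta_k$ by a worst-case factor $\Theta(K^{1/3})$. The smallest such factor is $(e+o(1))\ln K$, and it is attained at $\alpha=\frac12+\frac{1+o(1)}{2\ln K}$. No choice of the power and of deterministic non-increasing learning rates removes the logarithm while keeping $O(\sqrt{KT})$ pseudo-regret against adaptive adversaries. We also prove the conjecture of Rouyer and Seldin that their time-independent bound holds, up to constants, without a unique best arm.

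**Keywords:** Multi-armed Bandits, Decoupled Exploration, Tsallis Entropy, Lower Bounds

## 1. Introduction

In the decoupled bandit problem of Avner et al. (2012), a learner pays the loss of one arm in each round and sees the loss of a second, possibly different, arm. Against an adversary this freedom leaves the minimax regret at $\Theta(\sqrt{KT})$. With stochastic losses it allows a regret that does not grow with the horizon $T$.

Rouyer and Seldin (2020) obtained both guarantees with one algorithm, Decoupled-Tsallis-INF, which builds on Audibert and Bubeck (2009) and Zimmert and Seldin (2021). Let $H=\sum_{i:\Delta_i>0}1/\Delta_i$. For a unique best arm they proved a stochastic bound $O(\sqrt{KH/\Delta_{\min}})$ using the power $\alpha=2/3$, the value that optimizes their analysis. They conjectured that uniqueness is unnecessary and that the correct rate for the problem is $H$.

Later work changed the algorithm. Jin et al. (2023) used a hybrid regularizer with arm-dependent learning rates. They allowed several optimal arms and obtained $O(\sqrt{K\sum_i\Delta_i^{-2}})$ up to additive terms, the best published bound that we know of. Kim et al. (2026) obtained $O(K/\Delta_{\min})$ with a faster algorithm based on perturbations. Each of these bounds can exceed $H$ by a factor of at least order $\sqrt K$.

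We determine how much of this loss comes from the original algorithm and how much from its analysis. Our contributions are the following.

- For a unique best arm and $\alpha\in(1/2,1)$, we find the worst-case regret of Decoupled-Tsallis-INF for every gap vector, up to constants. The lower bound holds for every exploration rule.
- We prove a nearly matching lower bound in *every* stochastically constrained environment with a unique best arm. For $\alpha\le1/2$ the regret is unbounded in each of them.
- On these environments the worst-case ratio of the regret to $H$ is $\Theta(K^{1/3})$ at $\alpha=2/3$. Changing only the power reduces it to $(e+o(1))\ln K$, and no power does better.
- A factor $\Omega(\ln K)$ remains for all deterministic non-increasing learning rates that keep the pseudo-regret against adaptive adversaries at $O(\sqrt{KT})$.
- We prove the uniqueness conjecture for the unmodified algorithm. At $\alpha=2/3$ our bound is never of larger order than that of Jin et al., and it can be smaller by a factor $K^{1/6}$.

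The upper bound uses the self-bounding technique of Wei and Luo (2018) and Zimmert and Seldin (2021). Handling ties by comparison with a learner restricted to the optimal arms is an idea of Ito (2021), developed further by Jin et al. (2023). Bounds on probabilities in terms of ranks appear in Honda et al. (2023) and Kim et al. (2026). A Tsallis power depending on $\ln K$ was used for feedback graphs by Zimmert and Lattimore (2019). Related algorithm-specific lower bounds concern Hedge (Mourtada and Gaïffas, 2019) and the identification error of ordinary Tsallis-INF (Zhan et al., 2026).

Section 2 fixes the setting, and Section 3 describes the algorithm and a regret identity. Section 4 states the results, Section 5 proves them, and Section 6 discusses their limits.

## 2. Problem Setting and Notation

In round $t$ the environment selects $\ell_t\in[0,1]^K$. The learner selects arms $A_t$ and $B_t$, which are independent of $\ell_t$ given the past. It pays $\ell_{t,A_t}$ and observes only $\ell_{t,B_t}$. We write $\mathbb E_t$ for expectation given the past. The pseudo-regret is
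$$\mathcal R_T=\max_i\mathbb E\sum_{t=1}^T(\ell_{t,A_t}-\ell_{t,i}).$$

An *adaptive adversary* may choose $\ell_t$ as any function of the past, including the earlier $A_s$ and $B_s$.

An environment is *stochastically constrained* if $\mathbb E_t[\ell_{t,i}-\ell_{t,j}]=\Delta_i-\Delta_j$ for a fixed vector $\Delta\in[0,1]^K$ with minimum $0$. This includes i.i.d. losses. We assume that some arm is suboptimal and label the suboptimal arms $V=\{1,\dots,n\}$ so that $0<\Delta_1\le\dots\le\Delta_n$. The set $U$ of optimal arms has size $m=K-n$. If $A_t$ is drawn from $p_t$, then
$$\mathcal R_T=\sum_{t=1}^T\mathbb E\langle p_t,\Delta\rangle .$$
This quantity increases to a limit $\mathcal R_\infty\in[0,\infty]$.

For a power $\alpha\in(0,1)$ we set
$$\varepsilon=2\alpha-1,\qquad r=\frac1{1-\alpha}=\frac2{1-\varepsilon}.$$
For $\alpha>1/2$ our complexity measure is
$$\Gamma=\frac1\varepsilon\sum_{k=1}^n\Big(\frac Kk\Big)^{\varepsilon}\frac1{\Delta_k}.$$
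The letter $C$ denotes a constant that may change between occurrences. It depends only on $\alpha$ and is bounded on $(1/2,\bar\alpha]$ for every $\bar\alpha<1$. In particular, it does not blow up as $\alpha\downarrow1/2$.

## 3. Decoupled-Tsallis-INF and a Regret Identity

Let $\Psi(p)=\sum_ip_i^\alpha/(\alpha(1-\alpha))$.

> **Algorithm 1: Decoupled-Tsallis-INF** (Rouyer and Seldin, 2020)
>
> Fix deterministic rates $\eta_1\ge\eta_2\ge\dots>0$ and set $\tilde L_0=0$. In round $t$:
> 1. Let $p_t$ minimize $\langle p,\tilde L_{t-1}\rangle-\Psi(p)/\eta_t$ over the simplex.
> 2. Draw $A_t\sim p_t$ and $B_t\sim q_t$.
> 3. Set $\tilde\ell_{t,i}=\ell_{t,i}\mathbb 1\{B_t=i\}/q_{t,i}$ and $\tilde L_t=\tilde L_{t-1}+\tilde\ell_t$.

An *exploration rule* chooses a distribution $q_t$ with positive entries as a function of the past. Rouyer and Seldin use
$$\eta_t=\frac{2\beta}{\sqrt t}\ \text{ with }\ \beta=K^{1/2-\alpha},\qquad q_{t,i}\propto p_{t,i}^{1-\alpha/2}.$$
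We call these the *standard learning rate* and *standard exploration*. For $\alpha>1/2$ we also consider *matched exploration*, $q_{t,i}\propto p_{t,i}^{2-2\alpha}$. The two rules coincide at $\alpha=2/3$.

**The potential.** Let $G_\eta(L)=\min_p\{\langle p,L\rangle-\Psi(p)/\eta\}$. This function is smooth and concave, and its gradient is the minimizer $p$. With $\gamma=\eta/r$, the optimality conditions read
$$x_i:=p_i^{-1/r}=\gamma(L_i-\nu)\tag{1}$$
for a normalizer $\nu$. Put $w_i=p_i^{2-\alpha}$ and $W=\sum_iw_i$. Differentiating $\sum_ip_i=1$ gives
$$\frac{\partial\nu}{\partial L_j}=\frac{w_j}W,\qquad\frac{\partial p_j}{\partial L_j}=-\eta\,w_j\Big(1-\frac{w_j}W\Big).\tag{2}$$
Thus raising $L_j$ by $u$ lowers $p_j$, and it lowers all other $x_i$ by a common amount of at most $\gamma u$.

For a nonempty set $U$ of arms, define $G^U_\eta$ and its minimizer $p'$ by restricting the minimum to distributions on $U$. Removing arms raises the normalizer, so $p'_j\ge p_j$ for $j\in U$.

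**The identity.** Let $F_t=G^U_{\eta_t}-G_{\eta_t}\ge0$ and $F_0(0)=0$. Define the stability and penalty terms
$$S_t=F_t(\tilde L_t)-F_t(\tilde L_{t-1})-\langle p'_t-p_t,\tilde\ell_t\rangle,\qquad P_t=F_t(\tilde L_{t-1})-F_{t-1}(\tilde L_{t-1}).$$
Telescoping and unbiasedness give
$$\sum_{t=1}^T\mathbb E\langle p_t-p'_t,\ell_t\rangle=\sum_{t=1}^T\mathbb E[S_t+P_t]-\mathbb EF_T(\tilde L_T).\tag{3}$$
If $U$ is the set of optimal arms of a stochastically constrained environment, the left side equals $\mathcal R_T$.

If $U=\{i\}$, the left side of (3) is the regret against arm $i$ in any environment. In this case $P_t\ge0$, because the derivative of $G^U_\eta-G_\eta$ in $1/\eta$ is $\Psi(p)-\Psi(e_i)\ge0$. Moreover, on the event $B_t=j$,
$$S_t=\int_0^{\tilde\ell_{t,j}}\big(p_j(0)-p_j(u)\big)\,du\ge0,\tag{4}$$
where $p(u)=\nabla G_{\eta_t}(\tilde L_{t-1}+ue_j)$.

For both exploration rules, (2) and (4) give $\mathbb E_tS_t\le\frac{\eta_t}2\sum_jw_j/q_{t,j}\le\frac{\eta_t}2K^\alpha$. We also have $\sum_{t\le T}P_t\le K^{1-\alpha}/(\alpha(1-\alpha)\eta_T)$. The standard learning rate therefore yields
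$$\mathcal R_T\le\Big(2+\frac1{2\alpha(1-\alpha)}\Big)\sqrt{KT}\tag{5}$$
against adaptive adversaries. This is the adversarial bound of Rouyer and Seldin, obtained by their argument.

For a general set $U$ with complement $V$ of size $n$, we use the following two lemmas. They are proved in Appendix B.

**Lemma 1** *Let $q_{t,i}=p_{t,i}^b/Z_t$ with $1-\alpha<b\le1$, and put $d=2-\alpha-b$. Then*
$$\mathbb E_tS_t\le\tfrac52\,\eta_tZ_t\sum_{i\in V}p_{t,i}^d+\min\big\{1,(2\eta_tZ_t)^{1/(1-d)}\big\}.$$

**Lemma 2** *Let $\alpha\ge1/2$, $\eta_t=2\beta/\sqrt t$ and $a_t=2(\sqrt t-\sqrt{t-1})$. Then*
$$P_t\le\frac{a_t}{4\beta\alpha(1-\alpha)}\Big(\sum_{i\in V}p_{t,i}^\alpha+n^{1-\alpha}\Big(\frac r{2t}\Big)^\alpha\Big).$$

## 4. Main Results

We begin with the upper bounds.

**Theorem 3** *Let $\alpha\in(1/2,1)$ and use the standard learning rate. The following hold in every stochastically constrained environment.*

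1. *With standard exploration and a unique best arm,* $\ \mathcal R_\infty\le(1+C\sqrt\varepsilon+C/\sqrt K)\,\Gamma$.
2. *With standard exploration and any number of optimal arms,*
$$\mathcal R_\infty\le C\,\Gamma+C\sum_{k=1}^n\Big(\frac Kk\Big)^{1-\alpha}\frac1{\Delta_k}.$$
*For $\alpha\ge2/3$ this is at most $C\,\Gamma$.*
3. *With matched exploration and any number of optimal arms,* $\ \mathcal R_\infty\le C\,\Gamma$.

Part 2 proves the uniqueness conjecture. For $\alpha\in(1/2,2/3]$ and every $D\ge1$, it gives
$$\mathcal R_\infty\le\frac C\varepsilon\sum_k\frac{\sqrt{K/k}}{\Delta_k}\le\frac C\varepsilon\Big(\frac{2\sqrt{KD}}{\Delta_1}+\sqrt{\frac KD}\,H\Big).$$
Up to a factor depending only on $\alpha$, this is at most the time-independent bound in Theorem 4 of Rouyer and Seldin, with the sum taken over the positive gaps.

At $\alpha=2/3$, the Cauchy–Schwarz inequality gives $\Gamma\le3\sqrt{3K\sum_k\Delta_k^{-2}}$. The original algorithm thus already attains the rate of Jin et al. (2023).

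The next two theorems are lower bounds. Neither restricts the exploration rule.

**Theorem 4** *Let $\alpha\in(1/2,1)$ and $\eta_t=2\beta/\sqrt t$ for any $\beta>0$, with any exploration rule. For every gap vector, the constant losses $\ell_{t,i}=\Delta_i$ give*
$$\mathcal R_\infty\ge\frac{1-\varepsilon}{24\,\varepsilon\beta^2}\sum_{k=1}^n\frac{(m+k)^{-\varepsilon}}{\Delta_k}.$$
*With the standard learning rate this is at least $\frac{1-\varepsilon}{48}\,m^{-\varepsilon}\,\Gamma$.*

**Theorem 5** *Let $\eta_t=2\beta/\sqrt t$ for any $\beta>0$, with any exploration rule. Consider any stochastically constrained environment with a unique best arm. If $\alpha\le1/2$, then $\mathcal R_\infty=\infty$. If $\alpha>1/2$, then*
$$\mathcal R_\infty\ge\frac{\kappa(\varepsilon)}{\varepsilon\beta^2}\Big(\sum_{k=1}^n\Delta_k^{-1/(1-\varepsilon)}\Big)^{1-\varepsilon},\qquad\text{where }\ \kappa(\varepsilon)=\frac{(\varepsilon/36)^\varepsilon}{1+\varepsilon}.$$

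Note that $\kappa(\varepsilon)\ge1/72$ and that $\kappa(\varepsilon)\to1$ as $\varepsilon\to0$. The three theorems combine as follows.

**Corollary 6** *Use the standard learning rate and standard exploration, and consider stochastically constrained environments with a unique best arm.*

1. *For $\alpha>1/2$ and every gap vector, the supremum of $\mathcal R_\infty$ over environments with these gaps lies between $\Gamma/C$ and $C\,\Gamma$. Each such environment has $\mathcal R_\infty\ge\Gamma/\big(72(1+\ln K)^\varepsilon\big)$.*
2. *Let $\rho_K(\alpha)$ be the supremum of $\mathcal R_\infty/H$ over gap vectors and environments. As $K\to\infty$,*
$$\rho_K(2/3)=\Theta(K^{1/3}),\qquad\inf_{\alpha\in(0,1)}\rho_K(\alpha)=(e+o(1))\ln K.$$
*A sequence $\alpha_K$ attains the latter rate if and only if $(2\alpha_K-1)\ln K\to1$.*

For an example, let one arm have gap $\Delta\le1/K$ and let the other suboptimal arms have gap $1/2$. The earlier bounds are at best of order $\sqrt K/\Delta$. In every environment with these gaps, the regret is $\Theta(K^{1/3}/\Delta)$ at $\alpha=2/3$ and $\Theta(\ln K/\Delta)$ at $\varepsilon=1/\ln K$.

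No power is best for all gap vectors. With equal gaps, $\alpha=2/3$ beats $\varepsilon=1/\ln K$ by a factor of order $\ln K$.

The logarithmic ratio extends to ties under matched exploration. For $K\ge21$ and $\varepsilon=1/\ln K$ we have $m^\varepsilon\le e$. Theorems 3 and 4 then give worst-case regret $\Theta(H\ln K)$ for every gap vector, and (5) gives adversarial pseudo-regret at most $5\sqrt{KT}$.

The lower bounds above weaken as $\beta$ grows. The last theorem shows that other learning rates cannot remove the logarithm without losing the adversarial guarantee.

**Theorem 7** *There is a universal $c_0>0$ with the following property. Let $K\ge8$ and $A\ge1$. Run Algorithm 1 with any $\alpha\in(0,1)$, any deterministic non-increasing learning rates, and any exploration rule such that*
$$p_{t,i}\ge\frac1{2K}\ \Longrightarrow\ q_{t,i}\ge\frac1{2K}.\tag{6}$$
*Suppose that $\mathcal R_T\le A\sqrt{KT}$ for all $T$ and all adaptive adversaries. Then some stochastic environment with a unique best arm has*
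$$\mathcal R_\infty\ge c_0A^{-2}H\ln K.$$

Condition (6) holds for every rule $q_{t,i}\propto p_{t,i}^b$ with $b\in[0,1]$, since the normalizer is at most $K^{1-b}$.

## 5. Proofs of the Theorems

The auxiliary Lemmas 8–10 are proved in Appendix A.

### 5.1. Proof of Theorem 3

Let $p_{t,(1)}\ge\dots\ge p_{t,(n)}$ be the probabilities of the suboptimal arms in decreasing order. We use a form of self-bounding that keeps track of ranks.

**Lemma 8** *For $d\in(1/2,1)$ and $\lambda_1,\dots,\lambda_n\ge0$,*
$$\sum_{t=1}^Ta_t\sum_{k=1}^n\lambda_k\,\mathbb Ep_{t,(k)}^d\le2d\sqrt{\frac{\mathcal R_T}{2d-1}\sum_{k=1}^n\frac{\lambda_k^2\,k^{1-2d}}{\Delta_k}}.$$

**Proof of Theorem 3** By (3), $\mathcal R_T\le\sum_t\mathbb E[S_t+P_t]$. We use $1/\sqrt t\le a_t\le2/\sqrt t$ and $\beta^{-2}=K^\varepsilon$ throughout.

*Penalty.* Apply Lemma 8 to the first term of Lemma 2, with $d=\alpha$ and $\lambda_k=1/(4\beta\alpha(1-\alpha))$. The result is $\sqrt{\Gamma\mathcal R_T}/(1-\varepsilon)$.

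For the second term, put $v=n^{1-\alpha}/\beta\ge\sqrt n$. Since $\sum_tt^{-1/2-\alpha}\le3/\varepsilon$, this term sums to at most $Cv/\varepsilon$. We also have $\Gamma\ge K^\varepsilon n^{1-\varepsilon}/\varepsilon=v^2/\varepsilon$. Hence
$$\sum_{t\le T}\mathbb EP_t\le\frac{\sqrt{\Gamma\mathcal R_T}}{1-\varepsilon}+\frac{C\,\Gamma}{\sqrt n}.\tag{7}$$

*The last term of Lemma 1.* Both exploration rules have $d>1/2$, and $Z_t\le K^{1-b}$. Comparison with an integral gives
$$\sum_{t\ge1}\min\big\{1,(2\eta_tZ_t)^{1/(1-d)}\big\}\le\frac{16\beta^2K^{2-2b}}{2d-1}.\tag{8}$$

*Matched exploration.* Here $d=\alpha$ and $Z_t\le K^\varepsilon$, so (8) is $16K^\varepsilon/\varepsilon\le16\Gamma$. Lemmas 1 and 8 with $\lambda_k=5/\beta$ give
$$\sum_{t\le T}\mathbb ES_t\le10\sqrt{\Gamma\mathcal R_T}+16\Gamma.\tag{9}$$

*Standard exploration.* Here $b=d=1-\alpha/2$, and (8) is $CK^{1-\alpha}$. Any $k$ arms contribute at most $k^{\alpha/2}$ to $Z_t$. Writing $Y=\sum_kp_{t,(k)}^d$, we obtain
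$$Z_tY\le m^{\alpha/2}Y+2\sum_kp_{t,(k)}^d\sum_{l\le k}p_{t,(l)}^d\le\sum_k\big(m^{\alpha/2}+2k^{\alpha/2}\big)p_{t,(k)}^d.$$
Lemmas 1 and 8 with $\lambda_k=5\beta(m^{\alpha/2}+2k^{\alpha/2})$ give
$$\sum_{t\le T}\mathbb ES_t\le C\sqrt{\Lambda\mathcal R_T}+CK^{1-\alpha},\qquad\Lambda=K^{-\varepsilon}\sum_k\frac{(m^\alpha+k^\alpha)k^{\alpha-1}}{\Delta_k}.\tag{10}$$

*Conclusion.* The inequality $R\le y\sqrt R+z$ implies $R\le y^2+2z$. We apply it to $\mathcal R_T$ and let $T\to\infty$.

Part 3 follows from (7) and (9). Part 2 follows from (7) and (10), because $\Lambda/2$ and $K^{1-\alpha}$ are both at most $\sum_k(K/k)^{1-\alpha}/\Delta_k$.

For part 1 we have $m=1$, so $\Lambda\le2H\le2\varepsilon\Gamma$. Also $\Gamma\ge n\ge K/2$, so the additive terms of (7) and (10) total at most $C\,\Gamma/\sqrt K$. ■

### 5.2. Proof of Theorem 4

Let $\delta_i$ be $\Delta_i$ rounded up to a power of two. Let $N(\delta)$ be the number of arms, optimal ones included, with gap at most $\delta$. Write $\gamma_t=\eta_t/r$.

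**Lemma 9** *For the losses $\ell_{t,i}=\Delta_i$, any $\alpha\in(0,1)$, any deterministic learning rates and any exploration rule,*
$$\mathbb E\langle p_t,\Delta\rangle\ge\frac13\sum_{i\in V}\Delta_i\Big((2N(\delta_i))^{1/r}+\gamma_t(t-1)\Delta_i\Big)^{-r}.$$

When $\eta_t=2\beta/\sqrt t$, we have $\gamma_t=c/\sqrt t$ with $c=(1-\varepsilon)\beta$. For $r>2$ and $y>0$ we will use
$$\int_0^\infty\frac{2u\,du}{(y+u)^r}=\omega\,y^{2-r},\qquad\omega=\frac2{(r-1)(r-2)},\qquad\frac\omega{c^2}=\frac1{\varepsilon(1+\varepsilon)\beta^2}.\tag{11}$$

**Proof of Theorem 4** For $\tau\in(t-1,t]$ we have $\gamma_t(t-1)\le c\sqrt\tau$. Sum Lemma 9 over $t$, compare with an integral over $\tau$, and substitute $u=c\Delta_i\sqrt\tau$. By (11),
$$\mathcal R_\infty\ge\frac\omega{3c^2}\sum_{i\in V}\frac{(2N(\delta_i))^{-\varepsilon}}{\Delta_i}\ge\frac1{12\,\varepsilon\beta^2}\sum_{i\in V}\frac{N(\delta_i)^{-\varepsilon}}{\Delta_i}.\tag{12}$$

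Fix a power of two $\delta$ and put $N=N(\delta)$ and $N'=N(\delta/2)$. The arms $k$ with $\delta_k=\delta$ are those with $N'<m+k\le N$, and
$$\sum_{l=N'+1}^Nl^{-\varepsilon}\le\frac{N^{1-\varepsilon}-N'^{\,1-\varepsilon}}{1-\varepsilon}\le\frac{(N-N')N^{-\varepsilon}}{1-\varepsilon}.$$
Their gaps differ by at most a factor of two. The last sum in (12) is therefore at least $\frac{1-\varepsilon}2\sum_k(m+k)^{-\varepsilon}/\Delta_k$. The final claim follows from $m+k\le2mk$. ■

### 5.3. Proof of Theorem 5

Let $*$ denote the best arm, take $U=\{*\}$, and put $X_t=F_t(\tilde L_{t-1})$. By (1), $G_\eta(L)=\nu-\sum_ip_i^\alpha/(\alpha\eta)$. Therefore
$$X_t=\frac{x_{t,*}-1}{\gamma_t}+\frac{\sum_ip_{t,i}^\alpha-1}{\alpha\eta_t},\tag{13}$$
and both terms are nonnegative.

Upper bounds discard the potential term in (3). Here we use the identity in the opposite direction: any potential that builds up must later be paid for in regret.

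**Lemma 10** *Under the assumptions of Theorem 5, suppose that $\mathcal R_\infty<\infty$. Then $\mathbb EX_t=O(\sqrt t)$. If $\alpha>1/2$, then $\mathbb EX_t\le\mathcal R_\infty$ for every $t$.*

**Proof of Theorem 5** Suppose that $R=\mathcal R_\infty$ is finite. By (1), $x_{t,i}=x_{t,*}+\gamma_t(\tilde L_{t-1,i}-\tilde L_{t-1,*})$. By (13), $x_{t,*}\le1+\gamma_tX_t$. Jensen's inequality gives
$$\mathbb Ep_{t,i}\ge\big(1+\gamma_t\mathbb EX_t+\gamma_t(t-1)\Delta_i\big)^{-r}.$$
If $\alpha\le1/2$, then $r\le2$ and the right side is $\Omega(1/t)$ by Lemma 10. This contradicts $R<\infty$.

Now let $\alpha>1/2$ and put $z_i=c\sqrt{R\Delta_i}$. Lemma 10 and the substitution $u=c\Delta_i\sqrt\tau$ give
$$R\ge\sum_{i\in V}\Delta_i\int_0^\infty\Big(1+\frac{cR}{\sqrt\tau}+c\Delta_i\sqrt\tau\Big)^{-r}d\tau=\sum_{i\in V}\frac R{z_i^2}\int_0^\infty\frac{2u\,du}{(1+z_i^2/u+u)^r}.$$
Restrict to $u=z_i+v$ with $v\ge0$. There the integrand is at least $2v(1+2z_i+v)^{-r}$, so (11) yields
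$$1\ge\omega\sum_{i\in V}z_i^{-2}(1+2z_i)^{2-r}.$$

If some $z_i$ were below $1/(2r)$, then $z_i^2(1+2z_i)^{r-2}<e/(4r^2)<\omega$, and that term alone would exceed $1$. Hence $1+2z_i\le(2r+2)z_i$ for every $i$, and
$$(c^2R)^{r/2}\ge\omega(2r+2)^{2-r}\sum_{i\in V}\Delta_i^{-r/2}.$$
Raising this to the power $2/r=1-\varepsilon$ gives
$$R\ge\frac\omega{c^2}\big(\omega(2r+2)^2\big)^{-\varepsilon}\Big(\sum_{i\in V}\Delta_i^{-1/(1-\varepsilon)}\Big)^{1-\varepsilon}.$$
The theorem follows from (11) and $\omega(2r+2)^2=\frac{4(3-\varepsilon)^2}{\varepsilon(1+\varepsilon)}\le36/\varepsilon$. ■

### 5.4. Proof of Corollary 6

The first claim of part 1 follows from Theorems 3 and 4. The second follows from Theorem 5 and Hölder's inequality,
$$\sum_k\frac{k^{-\varepsilon}}{\Delta_k}\le(1+\ln K)^\varepsilon\Big(\sum_k\Delta_k^{-1/(1-\varepsilon)}\Big)^{1-\varepsilon}.$$

For part 2, Theorem 5 gives $\rho_K(\alpha)=\infty$ when $\alpha\le1/2$. When $\alpha>1/2$,
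$$\kappa(\varepsilon)\frac{K^\varepsilon}\varepsilon\le\rho_K(\alpha)\le\Big(1+C\sqrt\varepsilon+\frac C{\sqrt K}\Big)\frac{K^\varepsilon}\varepsilon.$$
The lower bound is Theorem 5 with $\Delta_1\to0$ and the other gaps fixed. The upper bound is Theorem 3 with $\Gamma\le K^\varepsilon H/\varepsilon$. This settles the case $\alpha=2/3$.

If $\rho_K(\alpha_K)=O(\ln K)$, the lower bound forces $\varepsilon\to0$. Whenever $\varepsilon\to0$, both bounds equal $(1+o(1))\frac{e^y}y\ln K$ with $y=\varepsilon\ln K$. The function $e^y/y$ has its unique minimum $e$ at $y=1$ and diverges at $0$ and at $\infty$. ■

### 5.5. Proof of Theorem 7

We first show that the adversarial guarantee caps the learning rate, and then apply Lemma 9. Consider the adaptive adversary
$$\ell_{t,i}=\mathbb 1\{p_{t,i}\ge1/(2K)\}.$$

*Each round contributes regret or stability.* The regret of round $t$ against the uniform distribution is
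$$g_t=\sum_{i:\ell_{t,i}=0}\Big(\frac1K-p_{t,i}\Big)\ge\frac{|\{i:\ell_{t,i}=0\}|}{2K}.$$
Take $U$ to be any single arm. We claim that
$$g_t+\mathbb E_tS_t\ge2^{-11}\min\{1,\eta_tK^\alpha\}.\tag{14}$$
If at least half of the arms have loss $0$, then $g_t\ge1/4$ and the claim holds.

Otherwise fix a most probable arm $l$. At least $K/4-1\ge K/8$ arms $j\ne l$ have $\ell_{t,j}=1$ and $q_{t,j}\le4/K$. For such an arm, $w_j\le w_l$ along the whole path in (4), so $w_j/W\le1/2$. By (2), $p_j(u)$ decreases at rate at least $\eta_tK^{\alpha-2}/32$ as long as $p_j(u)\ge1/(4K)$. Thus
$$p_j(0)-p_j(u)\ge\min\Big\{\frac1{4K},\frac{\eta_tK^{\alpha-2}u}{32}\Big\}.$$
The contribution of $j$ to $\mathbb E_tS_t$ is the average of the left side over $u\in[0,1/q_{t,j}]$. The right side is concave, so its average is at least half of its final value. Each such arm therefore contributes at least $\min\{1,\eta_tK^\alpha\}/(256K)$, which proves (14).

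*The potential stays small.* Let $M=r\big((2K)^{1/r}-1\big)$. The estimate of arm $i$ changes in round $t\le T$ only if $p_{t,i}\ge1/(2K)$. In that case it exceeds the smallest estimate by at most $M/\eta_t\le M/\eta_T$, by (1), and it grows by at most $2K$, by (6).

All entries of $\tilde L_T$ therefore lie within $M/\eta_T+2K$ of the smallest. The range of $\Psi$ on the simplex is at most $M/\alpha$, so
$$F_T(\tilde L_T)\le\frac{2M}{\alpha\eta_T}+2K.$$

*The cap on the learning rate.* We have $\mathcal R_T\ge\sum_t\mathbb Eg_t$. By (3), we also have $\mathcal R_T\ge\sum_t\mathbb ES_t-\mathbb EF_T(\tilde L_T)$. Adding these inequalities and using (14) gives
$$2A\sqrt{KT}\ge2^{-11}T\min\{1,\eta_TK^\alpha\}-\frac{2M}{\alpha\eta_T}-2K.$$
Put $y_T=\eta_TK^{\alpha-1/2}\sqrt T$ and $\mu=M/K^{1-\alpha}\le2\min\{r,\ln(2K)\}$. After division by $\sqrt{KT}$,
$$2^{-11}\min\big\{\sqrt{T/K},\,y_T\big\}\le2A+\frac{2\mu}{\alpha y_T}+2\sqrt{K/T}.$$
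Hence there are a universal $C_0$ and a finite $t_0$ such that
$$\eta_t\le\frac{2\beta}{\sqrt t}\quad\text{for all }t>t_0,\qquad\text{where }\ \beta^2=C_0\Big(A^2+\frac\mu\alpha\Big)K^{-\varepsilon}.$$

*The stochastic instance.* Take the constant losses $(0,\delta,1,\dots,1)$, where $\delta\le1/2$ is a power of two. Then $N(\delta)=2$.

If $\alpha\le1/2$, Lemma 9 gives $\mathcal R_\infty=\infty$. Otherwise we repeat the derivation of (12) for the arm with gap $\delta$, omitting the first $t_0$ rounds, and obtain
$$\mathcal R_\infty\ge\frac1{24\,\varepsilon\beta^2\delta}-t_0\delta.$$
Since $H=1/\delta+K-2$, a sufficiently small $\delta$ gives
$$\frac{\mathcal R_\infty}H\ge\frac{K^\varepsilon}{25\,C_0\,\varepsilon\,(A^2+2\mu)}.$$
For $\varepsilon\le1/3$ we have $\mu\le6$ and $K^\varepsilon/\varepsilon\ge e\ln K$. For $\varepsilon>1/3$ we have $\mu\le2\ln(2K)$ and $K^\varepsilon/\varepsilon\ge K^{1/3}$. In both cases the ratio is at least $c_0A^{-2}\ln K$. ■

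## 6. Discussion

For a unique best arm and the standard tuning, the worst-case regret of Decoupled-Tsallis-INF is of order $\Gamma$. The formula shows two opposing costs. The factor $1/\varepsilon$ comes from the slow decay of the probabilities of bad arms when $\alpha$ is near $1/2$. The factor $(K/k)^\varepsilon$ comes from using a learning rate designed for $K$ arms when only $k$ remain in contention. Balancing the two gives $e\ln K$.

The results have three limits.

- With $m$ optimal arms, our upper and lower bounds differ by a factor of up to $m^\varepsilon$. Standard exploration with $\alpha<2/3$ also leaves the extra term in part 2 of Theorem 3.
- Theorem 7 uses an adaptive adversary. We have not proved it when the guarantee is required only against oblivious adversaries.
- Our lower bounds concern this family of algorithms. They do not rule out the rate $H$ for other regularizers or for data-dependent learning rates.

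## Appendix A. Proofs of Auxiliary Lemmas

**Proof of Lemma 8** The maximum of $y^d/\sqrt\tau-y$ over $y\in[0,1]$ is attained at $y=\min\{1,(d/\sqrt\tau)^{1/(1-d)}\}$. Splitting the integral at $\tau=d^2$ gives
$$\int_0^\infty\max_{0\le y\le1}\Big(\frac{y^d}{\sqrt\tau}-y\Big)d\tau=2d-d^2+\frac{2d(1-d)^2}{2d-1}=\frac{d^2}{2d-1}.$$
After rescaling $y$ and $\tau$, this shows that for every $\theta>0$,
$$\int_0^\infty\max_{0\le y\le1/k}\Big(\frac{\lambda_ky^d}{\sqrt\tau}-\theta\Delta_ky\Big)d\tau=\frac{d^2}{2d-1}\cdot\frac{\lambda_k^2k^{1-2d}}{\theta\Delta_k}.$$
We have $a_t=\int_{t-1}^t\tau^{-1/2}d\tau$ and $p_{t,(k)}\le1/k$. The rearrangement inequality gives $\sum_k\Delta_kp_{t,(k)}\le\langle p_t,\Delta\rangle$. The left side of the lemma is therefore at most
$$\theta\,\mathcal R_T+\frac{d^2}{(2d-1)\theta}\sum_k\frac{\lambda_k^2k^{1-2d}}{\Delta_k}.$$
Minimizing over $\theta$ finishes the proof. ■

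**Proof of Lemma 9** We drop the time index. An optimal arm $*$ has estimate $0$, and all estimates are nonnegative. Thus $p_*=\max_ip_i$ and $p_i=(p_*^{-1/r}+\gamma\tilde L_i)^{-r}$. We show that on every sample path
$$\sum_{i\in V}\Delta_i\Big((2N(\delta_i))^{1/r}+\gamma\tilde L_i\Big)^{-r}\le3\langle p,\Delta\rangle.\tag{15}$$

If $2N(\delta_i)p_*\ge1$, then term $i$ is at most $\Delta_ip_i$. These terms total at most $\langle p,\Delta\rangle$.

If other terms remain, let $\delta$ be the largest $\delta_i$ among them. The arms with gap at most $\delta$ have total probability at most $N(\delta)p_*<1/2$, so $\langle p,\Delta\rangle\ge\delta/2$. Term $i$ is at most $\delta_i/(2N(\delta_i))$, and at most $N(\delta')$ arms have $\delta_i=\delta'$. The remaining terms therefore total at most $\delta/2+\delta/4+\dots=\delta\le2\langle p,\Delta\rangle$. This proves (15).

Each term of (15) is convex in $\tilde L_i$, which has mean $(t-1)\Delta_i$. The lemma follows from Jensen's inequality. ■

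**Proof of Lemma 10** In this proof, constants may depend on $K$, $\alpha$ and $\beta$. Since $U$ is a single arm, $S_t$ and $P_{t+1}$ are nonnegative. Hence
$$X_{t+1}\ge X_t+\langle e_*-p_t,\tilde\ell_t\rangle\ge X_t-\langle p_t,\tilde\ell_t\rangle.\tag{16}$$
The first inequality shows that $\mathbb EX_t+\mathcal R_{t-1}$ is non-decreasing.

By (13), there is $c_1\ge1$ such that $p_{t,*}\ge1/2$ implies $X_t\le c_1\sqrt t$. Fix $t\ge c_1^2$ and consider two cases.

*Case $X_t\le4c_1\sqrt t$.* By (13), $x_{t,*}$ is bounded by a constant. We have
$$x_{t,*}-1\le x_{t,*}^r(1-p_{t,*}),\qquad\sum_ip_{t,i}^\alpha-1\le K(1-p_{t,*})^\alpha.$$
Therefore $X_t\le c_2\sqrt t\,(1-p_{t,*})^\alpha$ for a constant $c_2$.

*Case $X_t>4c_1\sqrt t$.* Condition on the past at round $t$ and fix an integer $s$ with $0\le s\le X_t/4$. Each $\langle p_u,\tilde\ell_u\rangle$ is nonnegative and has conditional mean at most $1$. By (16) and Markov's inequality, $X_{t+s}\ge X_t/2$ with probability at least $1/2$.

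Since $X_t>4c_1\sqrt t\ge4c_1^2$, we have $c_1^2(t+s)<X_t^2/8$. On the event above it follows that $X_{t+s}>c_1\sqrt{t+s}$, and so $p_{t+s,*}<1/2$. There are at least $X_t/4$ values of $s$. The conditional expected regret from round $t$ onward is thus at least $\Delta_1X_t/16$.

Combining the two cases and using Jensen's inequality gives
$$\mathbb EX_t\le c_2\sqrt t\,\big(\mathbb E[1-p_{t,*}]\big)^\alpha+\frac{16(\mathcal R_\infty-\mathcal R_{t-1})}{\Delta_1}.$$
This proves the first claim.

Finite regret also implies $\sum_t\mathbb E[1-p_{t,*}]<\infty$, so $\mathbb E[1-p_{t,*}]\le1/t$ for infinitely many $t$. For $\alpha>1/2$ we conclude that $\liminf_t\mathbb EX_t=0$. The non-decreasing sequence $\mathbb EX_t+\mathcal R_{t-1}$ therefore has limit $\mathcal R_\infty$, which proves the second claim. ■

## Appendix B. Stability and Penalty with Several Optimal Arms

### B.1. The Stability Term

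**Proof of Lemma 1** We drop the time index and write $W_U$ and $W_V$ for the sums of $w_i$ over $U$ and over $V$. If arm $j$ is explored, then $\tilde\ell=se_j$ with $0\le s\le1/q_j$, and
$$S=\int_0^s(s-u)\,\partial_j^2F(\tilde L+ue_j)\,du.$$
A bound $\partial_j^2F\le y$ along this path, with $y\ge0$, limits the contribution of arm $j$ to $\mathbb E_tS$ to $y/(2q_j)$. Along the path, $p_j$ decreases and all other probabilities increase.

*Arms in $V$.* For $j\in V$, (2) gives $\partial_j^2F\le\eta w_j$, which is largest at the start of the path. These arms contribute at most $\frac\eta2Z\sum_{j\in V}p_j^d$.

*Arms in $U$.* For $j\in U$, put $w'_i=(p'_i)^{2-\alpha}$ and $W'=\sum_{i\in U}w'_i$. The expression $w'_j(1-w'_j/W')$ is non-decreasing in every $w'_i$, and $w'_i\ge w_i$ on $U$. By (2),
$$\partial_j^2F\le\eta w_j\Big(1-\frac{w_j}W\Big)-\eta w_j\Big(1-\frac{w_j}{W_U}\Big)=\eta\,\frac{w_j}{W_U}\cdot\frac{w_j}W\cdot W_V.\tag{17}$$

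Call $j$ *tame* if no probability more than doubles along the path $0\le u\le1/q_j$. Both ratios in (17) are non-increasing along the path, and for tame $j$ the sum $W_V$ grows by at most a factor of $4$.

Put $\theta=d/(2-\alpha)<1$, so that $p_j^d=w_j^\theta\le W^\theta$. With all quantities evaluated at $u=0$, the tame arms of $U$ contribute at most
$$2\eta Z\,\frac{W_V}W\sum_{j\in U}\frac{w_j}{W_U}\,p_j^d\le2\eta Z\,W_VW^{\theta-1}\le2\eta Z\,W_V^\theta\le2\eta Z\sum_{i\in V}p_i^d.$$

*At most one arm is not tame.* Fix a most probable arm $l$. Along the path for $j$, all $x_i$ with $i\ne j$ decrease by a common amount $\xi$. Since $x_i\ge x_l$ at the start, $j$ is tame provided that
$$\xi\le(1-2^{-1/r})\,x_l.\tag{18}$$

If $j\ne l$, then $p_l$ grows by at most $p_j\le p_l$, which gives (18).

If $j=l$, then $\xi\le\eta/(rq_l)$. Since $1-2^{-1/r}\ge1/(2r)$, inequality (18) holds whenever $2\eta\le q_lx_l=p_l^{1-d}/Z$.

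Thus only $l$ can fail to be tame, and in that case $p_l\le\min\{1,(2\eta Z)^{1/(1-d)}\}$. Because $G^U$ is concave and $G$ is non-decreasing, exploring $l$ gives $S\le sp_l$. Its contribution to $\mathbb E_tS$ is then at most $p_l$. Adding the three contributions proves the lemma. ■

### B.2. The Penalty Term

**Proof of Lemma 2** Fix $L=\tilde L_{t-1}$ and let $1/\eta$ run from $1/\eta_{t-1}$ to $1/\eta_t$, where $1/\eta_0=0$. This interval has length $a_t/(4\beta)$. The derivative of $G^U_\eta(L)-G_\eta(L)$ in $1/\eta$ is
$$\Psi(p)-\Psi(p')\le\frac1{\alpha(1-\alpha)}\sum_{i\in V}p_i^\alpha,$$
because $p'_j\ge p_j$ on $U$. It remains to compare the minimizer $p$ at an intermediate rate $\eta$ with $p_t$.

By (1), $\sum_i(L_i-\nu)^{-r}=(\eta/r)^r$, so $\nu$ increases with $\eta$. Hence $x_i\le(\eta/\eta_t)\,x_{t,i}$ and
$$p_i\ge\zeta\,p_{t,i},\qquad\text{where }\ \zeta=(1-1/t)^{r/2}\ge1-\frac r{2t}.$$
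The vector $p-\zeta p_t$ is therefore nonnegative and has total mass at most $r/(2t)$. Subadditivity and concavity of $y\mapsto y^\alpha$ give
$$\sum_{i\in V}p_i^\alpha\le\sum_{i\in V}p_{t,i}^\alpha+n^{1-\alpha}\Big(\frac r{2t}\Big)^\alpha.$$
Integrating over $1/\eta$ proves the lemma. ■
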